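\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hg}{\widehat g}
\newcommand{\hL}{\widehat L}
\newcommand{\hr}{\widehat r}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Last-Iterate Guarantees\\ for Offline Constrained RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit offline reinforcement learning from human feedback with a KL penalty and one expected-reward constraint. Latham and Moharrami bounded the dual gap, the constraint violation and the suboptimality of the last iterate of projected gradient descent on the empirical dual. We give a shorter, self-contained proof of their theorem with the same constants. The main observation is that the empirical dual is at least as large at the projection radius as at the origin. The dual gap can therefore be bounded from both sides of the minimizer, by a tangent line on the left and by Taylor's theorem on the right. Adding the two bounds gives the rate. Everything we need about policies comes from one elementary lemma on the log-partition function. The argument also sharpens the dual rate slightly and covers strongly convex $f$-divergences.
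\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. Both use smoothness of the dual and monotone steps.}
\label{tab:comparison}
\small
\begin{tabular}{@{}p{0.13\textwidth}p{0.46\textwidth}p{0.35\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{latham2026}} & \textbf{This paper}\\
\midrule
Radius & Dual attainment under Slater's condition and a multiplier bound (their Theorem~1) & One affine lower bound on the dual\\[2pt]
Violation & Sum of the steps, plus a lower bound on the distance to the minimizer & Sum of the steps\\[2pt]
Dual gap & Integration of a piecewise linear envelope of the derivative, then optimization over the residual & A tangent bound plus a Taylor bound\\[2pt]
Objective & Gibbs identity, variational formula for relative entropy, and Hoeffding's lemma (their Lemma~4) & A second use of the lemma that gives smoothness\\
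\bottomrule
\end{tabular}
\end{table}

\emph{Reinforcement Learning from Human Feedback} (RLHF) fits a reward to pairwise comparisons and then optimizes a policy against that reward \citep{christiano2017,ouyang2022}. When a second population or criterion has to be protected, a second reward is fitted and enters as a constraint \citep{dai2024,wachi2024}. With a reference policy $\pi_0$ and a threshold $J_{\min}$, the task becomes
\[
\max_\pi\ \E_\pi r_1^*-\eta\,\E_{x\sim d_0}D_{\mathrm{KL}}(\pi(\cdot\mid x)\|\pi_0(\cdot\mid x))
\quad\text{s.t.}\quad \E_\pi r_2^*\ge J_{\min}.
\]

\citet{latham2026} estimate both rewards offline and minimize the empirical dual $\hg$ over an interval $[0,R]$ by gradient descent with step size $1/\hL$. Their main theorem (Theorem~2 of that paper) describes the last iterate $\lambda_T$. Its dual gap is at most $\hL R^2/(4T+2)$. The associated policy violates the constraint by at most $\hL R/(T+1)$ plus a statistical error, and its suboptimality bound has no optimization term. To our knowledge, theirs is the only previous proof.

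That proof uses the radius $R$ only as an upper bound on a minimizer $m$ of $\hg$. With this information alone, $4T+2$ is the exact worst-case constant of gradient descent \citep{drori2014}, so every estimate has to be sharp. The definition of $R$ gives more, namely $\hg(R)\ge\hg(0)$. The dual must thus climb back to its starting height between $m$ and $R$. Two crude estimates of the gap $\Gamma=\hg(\lambda_T)-\hg(m)$ now suffice:
\[
4T\,\Gamma\le\hL m^2\quad\text{(convexity, left of $m$)},
\qquad
2\,\Gamma\le\hL(R-m)^2\quad\text{(smoothness, right of $m$)}.
\]
Their sum gives $(4T+2)\Gamma\le\hL R^2$.

This paper makes three contributions. First, it derives the dual rate from the two-sided estimate above. Second, it obtains the radius, the smoothness bound and the objective bound from a single lemma, in place of three auxiliary results (Table~\ref{tab:comparison}). Neither strong duality nor the dual of the true problem appears. Third, it records two by-products: a slightly better dual rate, and a version of the theorem for general divergences. The whole proof on the confidence event is contained in Appendices~\ref{app:gibbs} and~\ref{app:main}.

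\section{Related Work}
We group earlier work by the part of the proof it bears on, and indicate what we borrow.

\textbf{RLHF:}
The confidence bound for maximum likelihood in the linear Bradley--Terry model is due to \citet{zhu2023}. \citet{zhao2024} showed, by a Taylor expansion along the reward error, that the suboptimality of an unconstrained Gibbs policy is quadratic in that error. \citet{zhao2025} proved an analogue for strongly convex $f$-divergences. Our objective bound uses the same expansion, which is also the usual proof of the lemma of \citet{hoeffding1963}.

\textbf{Dual Gradient Methods:}
A strictly feasible point bounds the level sets of the dual function, and not only its minimizers \citep{nedic2009}. Inequality~\eqref{eq:line} below is this classical fact. \citet{drori2014} obtained the tight constant $4T+2$ in every dimension by performance estimation, and \citet{teboulle2023} developed direct proofs of such tight bounds. We use neither result. We have not seen the two-sided estimate elsewhere.

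\textbf{Constrained Alignment:}
\citet{wachi2024} give statistical guarantees for constrained KL-regularized alignment. \citet{huang2024} and \citet{chittepu2026} optimize the closed-form dual and compute its derivatives. Last-iterate convergence is studied by \citet{li2026} for an optimistic primal--dual method and by \citet{lu2026} for constrained MDPs. The closest work is \citet{latham2026}. The model, the algorithm and the statement of Theorem~\ref{thm:main} are theirs. We also keep two of their ideas: that the scalar steps are nonnegative and nonincreasing, and that the optimal and learned policies should be compared at the learned multiplier.

\section{Formulation}
We adopt the model of \citet{latham2026}. The prompt set $\mathcal X$ and the response set $\mathcal A$ are finite, and the prompt distribution $d_0$ is known and has full support. For policies $\pi,\pi'$, write
\[
\E_\pi=\E_{x\sim d_0}\E_{a\sim\pi(\cdot\mid x)},
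\qquad
D(\pi\|\pi')=\E_{x\sim d_0}D_{\mathrm{KL}}(\pi(\cdot\mid x)\|\pi'(\cdot\mid x)).
\]
Given $\eta>0$, the objective and the constraint function are
\[
J(\pi)=\E_\pi r_1^*-\eta D(\pi\|\pi_0),
\qquad
c(\pi)=J_{\min}-\E_\pi r_2^*.
\]
The constraint $c(\pi)\le0$ is assumed feasible, and $\pi^*$ maximizes $J$ subject to it.

\begin{assumption}[Full coverage]
We have $\pi_0(a\mid x)>0$ for all $(x,a)$.
\end{assumption}

\begin{assumption}[Linear reward]
There are known features $\phi(x,a)\in\mathbb R^d$ of norm at most $1$, and vectors $\theta_1^*,\theta_2^*$ of norm at most $B$, such that $r_k^*=\langle\theta_k^*,\phi\rangle$.
\end{assumption}

The data are $N$ independent tuples $(x_i,a_i,a_i',y_{i,1},y_{i,2})$, where $x_i\sim d_0$ and $a_i,a_i'$ are independent draws from $\pi_0(\cdot\mid x_i)$. Put $\Delta_i=\phi(x_i,a_i)-\phi(x_i,a_i')$ and $\sigma(z)=1/(1+e^{-z})$. Given $(x_i,a_i,a_i')$, the label $y_{i,k}$ is Bernoulli with mean $\sigma(\langle\theta_k^*,\Delta_i\rangle)$. The two labels in a tuple may be dependent.

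\paragraph{Scope of assumptions.}
Latham and Moharrami also assume identifiability and Slater's condition for the true problem. We need neither. As in their theorem, all expectations are evaluated exactly.

\section{Analysis}
This section defines the confidence event and then states the one lemma on which the deterministic argument rests.

\subsection{Reward Estimation}
Let $\widehat\theta_k$ maximize the log-likelihood of the labels $(y_{i,k})_{i\le N}$ over $\|\theta\|_2\le B$, and let $\hr_k=\langle\widehat\theta_k,\phi\rangle$. Fix $\delta\in(0,1)$ and set
\[
V_N=\frac1N\sum_{i=1}^N\Delta_i\Delta_i^\top+\nu I,\qquad
\gamma_B=\frac1{2+e^{2B}+e^{-2B}},\qquad
\beta_N=C\sqrt{\frac{d+\log(3/\delta)}{\gamma_B^2N}+\nu B^2},
\]
where $\nu\ge0$ makes $V_N$ positive definite. The \emph{confidence event} is
\[
\mathcal E=\bigl\{\|\widehat\theta_k-\theta_k^*\|_{V_N}\le\beta_N\text{ for }k=1,2\bigr\}.
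\]
For a universal constant $C$, we have $\mathbb P(\mathcal E)\ge1-2\delta/3$. Latham and Moharrami quote this from \citet[Lemma~3.1]{zhu2023}. For completeness, Appendix~\ref{app:conf} proves it with $C=2$. On $\mathcal E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:error}
\max_{x,a}|\hr_k(x,a)-r_k^*(x,a)|\le\varepsilon_k:=
\min\Bigl\{2B,\ \beta_N\max_{x,a}\|\phi(x,a)\|_{V_N^{-1}}\Bigr\}.
\end{equation}
No other property of the estimates is used.

\subsection{Dual Problem Analysis}
For any $r:\mathcal X\times\mathcal A\to\mathbb R$, define the Gibbs policy $\pi_r$ and the log-partition function $F(r)$ by
\[
Z_r(x)=\sum_a\pi_0(a\mid x)e^{r(x,a)/\eta},\qquad
\pi_r(a\mid x)=\frac{\pi_0(a\mid x)e^{r(x,a)/\eta}}{Z_r(x)},\qquad
F(r)=\eta\,\E_x\log Z_r(x).
\]
The following facts are standard.

\begin{lemma}\label{lem:gibbs}
Let $r,u:\mathcal X\times\mathcal A\to\mathbb R$.
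\begin{enumerate}
\item[(a)] Every policy $\pi$ satisfies $F(r)\ge\E_\pi r-\eta D(\pi\|\pi_0)$, with equality for $\pi=\pi_r$.
\item[(b)] For all real $z$, the function $\psi(z)=F(r+zu)$ satisfies
\[
\psi'(z)=\E_{\pi_{r+zu}}u,\qquad
0\le\psi''(z)\le L(u):=\frac1{4\eta}\E_x\Bigl(\max_au(x,a)-\min_au(x,a)\Bigr)^2.
\]
\end{enumerate}
\end{lemma}

We absorb the threshold into the reward by setting $w=\hr_2-J_{\min}$. The empirical dual, its Gibbs policy and its smoothness constant are then
\[
\hg(\lambda)=F(\hr_1+\lambda w),\qquad
\hpi_\lambda=\pi_{\hr_1+\lambda w},\qquad
\hL_{\rm range}=L(\hr_2)=L(w).
\]
The empirical constraint is \emph{strictly feasible} if some policy $\widetilde\pi$ has slack $\widehat\rho=\E_{\widetilde\pi}w>0$. Fix any such policy, and put
\[
R_0=\frac{\hg(0)-\widehat J(\widetilde\pi)}{\widehat\rho},
\qquad\text{where}\quad
\widehat J(\pi)=\E_\pi\hr_1-\eta D(\pi\|\pi_0).
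\]
Lemma~\ref{lem:gibbs}(a) shows that $R_0\ge0$. These objects coincide with those of the same names in \citet{latham2026}.

\section{Algorithm}
Algorithm~\ref{alg:pgd} starts from the origin and returns its last iterate. If it exits at once, we set $\lambda_T=0$.

\begin{algorithm}[h]
\caption{Projected gradient descent on the empirical dual \citep{latham2026}}
\label{alg:pgd}
\begin{algorithmic}[1]
\REQUIRE $\hr_1,\hr_2,J_{\min}$; radius $R$; constant $\hL>0$; horizon $T$
\STATE $\lambda_0\gets0$; if $\hg'(0)\ge0$, \textbf{return} $0$ and $\hpi_0$
\FOR{$t=0,\dots,T-1$}
\STATE $\lambda_{t+1}\gets\operatorname{Proj}_{[0,R]}\bigl(\lambda_t-(\E_{\hpi_{\lambda_t}}\hr_2-J_{\min})/\hL\bigr)$
\ENDFOR
\STATE \textbf{return} $\lambda_T$ and $\hpi_{\lambda_T}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~2]{latham2026}}]\label{thm:main}
Let $A_N=\min\{2\varepsilon_1,\varepsilon_1^2/(2\eta)\}$. The following holds on $\mathcal E$, and hence with probability at least $1-\delta$. If the empirical constraint is strictly feasible, $R\ge R_0$, and $\hL\ge\hL_{\rm range}$ is positive, then for every integer $T\ge0$ the output of Algorithm~\ref{alg:pgd} satisfies
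\begin{align}
\hg(\lambda_T)-\min_{\lambda\ge0}\hg(\lambda)&\le\frac{\hL R^2}{4T+2},\label{eq:dual}\\
[c(\hpi_{\lambda_T})]_+&\le\varepsilon_2+\frac{\hL R}{T+1},\label{eq:viol}\\
J(\pi^*)-J(\hpi_{\lambda_T})&\le A_N+R\varepsilon_2.\label{eq:obj}
\end{align}
When $\hg'(0)\ge0$, the output is $\hpi_0$, the left side of \eqref{eq:dual} vanishes, and the left side of \eqref{eq:obj} is at most $A_N$.
\end{theorem}

The proof applies Lemma~\ref{lem:gibbs} along two directions in reward space. The direction $w$ gives the shape of the dual, and with it \eqref{eq:dual} and \eqref{eq:viol}. The direction $r_1^*-\hr_1$ gives \eqref{eq:obj}, with $A_N$ bounding a Taylor remainder.

\section{Extensions}
The results of this section are not needed for Theorem~\ref{thm:main}.

\subsection{A Sharper Dual Rate}
Taking square roots of the two one-sided estimates before adding them increases the denominator in \eqref{eq:dual} by $4\sqrt{2T}$.

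\begin{corollary}\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\hg(\lambda_T)-\min_{\lambda\ge0}\hg(\lambda)\le\frac{\hL R^2}{(2\sqrt T+\sqrt2)^2}.
\]
\end{corollary}

This is consistent with the tightness result of \citet{drori2014}, in which $R$ is only the distance to a minimizer.

\subsection{General Divergence}
\citet{latham2026} state a smoothness bound for strongly convex $f$-divergences, and note that their objective certificate would have to be replaced in that setting. In our proof, smoothness also supplies the objective bound, so the theorem carries over.

Let $f$ be continuous and $\kappa$-strongly convex on $[0,1/\min_{x,a}\pi_0(a\mid x)]$, with $\kappa>0$ and $f(1)=0$. Replace $D(\pi\|\pi_0)$ throughout by $D_f(\pi)=\E_{\pi_0}f(\pi/\pi_0)$. Let $F(r)$ and $\pi_r$ be the maximum and the maximizer of $\E_\pi r-\eta D_f(\pi)$.

\begin{proposition}\label{prop:f}
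With these definitions, Theorem~\ref{thm:main} holds with
\[
\hL_{\rm range}=\frac{\E_x\Var_{\pi_0(\cdot\mid x)}(\hr_2)}{\eta\kappa},
\qquad
A_N=\min\Bigl\{2\varepsilon_1,\frac{\varepsilon_1^2}{2\eta\kappa}\Bigr\}.
\]
\end{proposition}

\section{Conclusion and Future Work}
We proved the last-iterate theorem of Latham and Moharrami, with its constants, from one lemma on the log-partition function and one-variable calculus. The projection interval contains the whole initial sublevel set of the dual, and this removes the need for a sharp analysis of gradient descent. Both the monotonicity of the steps and the two-sided estimate use the order of the real line. We do not know a comparably short argument for several constraints.

\begin{thebibliography}{99}
\small

\bibitem[Chittepu et~al.(2026)]{chittepu2026}
Y.~Chittepu, A.~Joshi, S.~Chintala, and S.~Niekum.
Safe inference-time alignment via Lagrangian reward augmentation. arXiv:2607.02781, 2026.

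\bibitem[Christiano et~al.(2017)]{christiano2017}
P.~Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg, and D.~Amodei.
Deep reinforcement learning from human preferences. In \emph{NeurIPS}, 2017.

\bibitem[Dai et~al.(2024)]{dai2024}
J.~Dai et~al.
Safe RLHF: Safe reinforcement learning from human feedback. In \emph{ICLR}, 2024.

\bibitem[Drori and Teboulle(2014)]{drori2014}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hsu et~al.(2012)]{hsu2012}
D.~Hsu, S.~Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17(52), 2012.

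\bibitem[Huang et~al.(2024)]{huang2024}
X.~Huang, S.~Li, E.~Dobriban, O.~Bastani, H.~Hassani, and D.~Ding.
One-shot safety alignment for large language models via optimal dualization. arXiv:2405.19544, 2024.

\bibitem[Latham and Moharrami(2026)]{latham2026}
B.~Latham and M.~Moharrami.
Offline constrained RLHF with multiple preference oracles. arXiv:2604.00200, 2026.

\bibitem[Li et~al.(2026)]{li2026}
Y.~Li, P.~Ju, and N.~Shroff.
Provable last-iterate convergence for multi-objective safe LLM alignment via optimistic primal-dual. arXiv:2602.22146, 2026.

\bibitem[Lu et~al.(2026)]{lu2026}
M.~Lu, M.~Q. Lin, M.~Chen, and S.~Vaswani.
Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.

\bibitem[Nedi\'c and Ozdaglar(2009)]{nedic2009}
A.~Nedi\'c and A.~Ozdaglar.
Approximate primal solutions and rate analysis for dual subgradient methods. \emph{SIAM Journal on Optimization}, 19:1757--1780, 2009.

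\bibitem[Nesterov(2005)]{nesterov2005}
Yu.~Nesterov.
Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem[Ouyang et~al.(2022)]{ouyang2022}
L.~Ouyang et~al.
Training language models to follow instructions with human feedback. In \emph{NeurIPS}, 2022.

\bibitem[Teboulle and Vaisbourd(2023)]{teboulle2023}
M.~Teboulle and Y.~Vaisbourd.
An elementary approach to tight worst case complexity analysis of gradient based methods. \emph{Mathematical Programming}, 201:63--96, 2023.

\bibitem[Wachi et~al.(2024)]{wachi2024}
A.~Wachi, T.~Q. Tran, R.~Sato, T.~Tanabe, and Y.~Akimoto.
Stepwise alignment for constrained language model policy optimization. arXiv:2404.11049, 2024.

\bibitem[Zhao et~al.(2024)]{zhao2024}
H.~Zhao, C.~Ye, Q.~Gu, and T.~Zhang.
Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625, 2024.

\bibitem[Zhao et~al.(2025)]{zhao2025}
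Q.~Zhao, K.~Ji, H.~Zhao, T.~Zhang, and Q.~Gu.
Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.

\bibitem[Zhu et~al.(2023)]{zhu2023}
B.~Zhu, M.~I. Jordan, and J.~Jiao.
Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. In \emph{ICML}, 2023.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gibbs}}\label{app:gibbs}
\begin{proof}
Since $r=\eta\log Z_r+\eta\log(\pi_r/\pi_0)$, the left side in (a) exceeds the right side by $\eta D(\pi\|\pi_r)$. This is nonnegative and vanishes at $\pi=\pi_r$. For (b), differentiating the finite sum twice gives the formula for $\psi'$ and
\[
\psi''(z)=\eta^{-1}\E_x\Var_{\pi_{r+zu}(\cdot\mid x)}(u).
\]
A variance is at most the mean squared distance to the midpoint of the range, and hence at most a quarter of the squared range.
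\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Lemma~\ref{lem:gibbs}(b) gives $\hg'(\lambda)=\E_{\hpi_\lambda}w$ and $0\le\hg''\le\hL$. By \eqref{eq:error}, it follows that $c(\hpi_\lambda)\le\varepsilon_2-\hg'(\lambda)$. Lemma~\ref{lem:gibbs}(a) with $\pi=\widetilde\pi$, together with $R\ge R_0$, gives
\begin{equation}\label{eq:line}
\hg(\lambda)\ge\widehat J(\widetilde\pi)+\lambda\widehat\rho\ge\hg(0)+(\lambda-R)\widehat\rho.
\end{equation}
If $\hg'(0)\ge0$, then $0$ minimizes $\hg$ on $[0,\infty)$ and $c(\hpi_0)\le\varepsilon_2$. In proving \eqref{eq:dual} and \eqref{eq:viol}, we may therefore assume $\hg'(0)<0$.

\medskip\noindent\emph{Violation.}
Consider the unprojected sequence $\lambda_0=0$, $\lambda_{t+1}=\lambda_t+s_t$, where $s_t=-\hg'(\lambda_t)/\hL$. By the mean value theorem, $s_{t+1}=(1-\hg''(\xi_t)/\hL)s_t$ for some $\xi_t$, so
\[
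s_0\ge s_1\ge s_2\ge\dots\ge0.
\]
Thus $\hg'\le0$ on $[0,\lambda_t]$, so $\hg(\lambda_t)\le\hg(0)$, and \eqref{eq:line} forces $\lambda_t\le R$ for every $t$. The projection never acts, and these are the iterates of the algorithm. Now $(T+1)s_T\le\lambda_{T+1}\le R$ and $c(\hpi_{\lambda_T})\le\varepsilon_2+\hL s_T$ give \eqref{eq:viol}.

\medskip\noindent\emph{Dual gap.}
By \eqref{eq:line}, $\hg$ attains its minimum over $[0,\infty)$ at some $m\le R$. Since $\hg'(0)<0$, we have $m>0$ and so $\hg'(m)=0$. Let $\Gamma=\hg(\lambda_T)-\hg(m)$. The tangent at $\lambda_T$ gives $\Gamma\le\hL s_T(m-\lambda_T)$. Using $\lambda_T\ge Ts_T$ and the inequality $4b(m-b)\le m^2$, we get
\begin{equation}\label{eq:left}
4T\,\Gamma\le4\hL\,Ts_T(m-Ts_T)\le\hL m^2.
\end{equation}
Also $\hg(\lambda_T)\le\hg(0)\le\hg(R)$ by \eqref{eq:line}, so Taylor's theorem at $m$ gives
\begin{equation}\label{eq:right}
2\,\Gamma\le2\bigl(\hg(R)-\hg(m)\bigr)\le\hL(R-m)^2.
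\end{equation}
Since $m^2+(R-m)^2\le R^2$, adding \eqref{eq:left} and \eqref{eq:right} proves \eqref{eq:dual}.

\medskip\noindent\emph{Objective.}
Write $\lambda=\lambda_T$. Whatever the sign of $\hg'(0)$, we have $0\le\lambda\le R$ and $\lambda\hg'(\lambda)\le0$. Apply Lemma~\ref{lem:gibbs} with $r=\hr_1+\lambda w$ and $u=r_1^*-\hr_1$. Feasibility of $\pi^*$ and \eqref{eq:error} give $\E_{\pi^*}w\ge-\varepsilon_2$, so
\begin{align*}
\psi(1)&\ge J(\pi^*)+\lambda\E_{\pi^*}w\ge J(\pi^*)-\lambda\varepsilon_2,\\
\psi(0)+\psi'(0)&=J(\hpi_\lambda)+\lambda\hg'(\lambda)\le J(\hpi_\lambda).
\end{align*}
Because $|u|\le\varepsilon_1$, we have $|\psi'|\le\varepsilon_1$ and $\psi''\le\varepsilon_1^2/\eta$. These bound $\psi(1)-\psi(0)-\psi'(0)$ by $2\varepsilon_1$ and by $\varepsilon_1^2/(2\eta)$, respectively. Hence $J(\pi^*)-J(\hpi_\lambda)\le A_N+\lambda\varepsilon_2$. This proves \eqref{eq:obj}, and gives the bound $A_N$ when $\hg'(0)\ge0$.
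\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}
\begin{proof}
The gap is zero if $\hg'(0)\ge0$. Otherwise, \eqref{eq:left} and \eqref{eq:right} give $(2\sqrt T+\sqrt2)(\Gamma/\hL)^{1/2}\le m+(R-m)=R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:f}}
\begin{proof}
Lemma~\ref{lem:gibbs}(a) now holds by definition. For part (b) we use the standard smoothing argument \citep{nesterov2005}. The divergence $D_f$ is $\kappa$-strongly convex for the norm given by $\|p-q\|^2=\E_{\pi_0}((p-q)/\pi_0)^2$. Let $z_1<z_2$, $p=\pi_{r+z_1u}$ and $q=\pi_{r+z_2u}$. Optimality of $q$ and of $p$ gives
\[
(z_2-z_1)\E_pu+\tfrac{\eta\kappa}2\|p-q\|^2
\le\psi(z_2)-\psi(z_1)
\le(z_2-z_1)\E_qu-\tfrac{\eta\kappa}2\|p-q\|^2.
\]
Put $b=\E_qu-\E_pu$, so that $\eta\kappa\|p-q\|^2\le(z_2-z_1)b$. Centering $u$ at each prompt and applying Cauchy--Schwarz gives $b^2\le\|p-q\|^2\,\E_x\Var_{\pi_0(\cdot\mid x)}(u)$. Therefore
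\[
0\le b\le L_f(u)(z_2-z_1),\qquad L_f(u):=\frac{\E_x\Var_{\pi_0(\cdot\mid x)}(u)}{\eta\kappa}.
\]
The difference quotient of $\psi$ lies between $\E_pu$ and $\E_qu$. Hence $\psi'(z)=\E_{\pi_{r+zu}}u$, and $\psi'$ is nondecreasing and $L_f(u)$-Lipschitz.

In Appendix~\ref{app:main}, second derivatives served only to give convexity, the inequalities $0\le s_{t+1}\le s_t$, and the two Taylor bounds. All of these follow from a nondecreasing Lipschitz derivative. Since $L_f(w)=L_f(\hr_2)$ and $L_f(r_1^*-\hr_1)\le\varepsilon_1^2/(\eta\kappa)$, that proof yields the stated constants.
\end{proof}

\section{An Explicit Confidence Radius}\label{app:conf}
We verify the quoted bound on $\mathbb P(\mathcal E)$. The argument combines the curvature estimate of \citet{zhu2023} with the Gaussian averaging of \citet{hsu2012}.

\begin{lemma}
With $C=2$, we have $\mathbb P(\mathcal E)\ge1-2\delta/3$.
\end{lemma}

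\begin{proof}
Condition on the prompts and responses, and fix an oracle $k$. Let $X$ be the matrix with rows $\Delta_i^\top$, and let $P$ be the orthogonal projection onto its column space, which has dimension at most $d$. Put $v=\widehat\theta_k-\theta_k^*$ and $\zeta_i=y_{i,k}-\sigma(\langle\theta_k^*,\Delta_i\rangle)$. The log-likelihood $\ell$ has $\nabla\ell(\theta_k^*)=X^\top\zeta$, and $-\nabla^2\ell\succeq\gamma_BX^\top X$ on the ball of radius $B$. Optimality gives $\langle\nabla\ell(\widehat\theta_k),v\rangle\ge0$. Hence
\[
\gamma_B\|Xv\|_2^2\le\langle\nabla\ell(\theta_k^*)-\nabla\ell(\widehat\theta_k),v\rangle
\le\langle\zeta,Xv\rangle\le\|P\zeta\|_2\|Xv\|_2.
\]
The $\zeta_i$ are independent centered Bernoulli variables. Lemma~\ref{lem:gibbs}(b), with one prompt, two actions and $\eta=1$, gives Hoeffding's bound $\E e^{z\zeta_i}\le e^{z^2/8}$. For an independent standard Gaussian vector $G\in\mathbb R^N$, it follows that
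\[
\E e^{\|P\zeta\|_2^2}=\E e^{\sqrt2\langle PG,\zeta\rangle}\le\E e^{\|PG\|_2^2/4}\le2^{d/2}\le e^d.
\]
By Markov's inequality, $\|P\zeta\|_2^2\le d+\log(3/\delta)$ with probability at least $1-\delta/3$. In that case, since $\|v\|_2\le2B$,
\[
\|v\|_{V_N}^2=\frac{\|Xv\|_2^2}N+\nu\|v\|_2^2
\le\frac{d+\log(3/\delta)}{\gamma_B^2N}+4\nu B^2\le\beta_N^2.
\]
A union bound over $k=1,2$ completes the proof.
\end{proof}

\end{document}
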